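# Phase Transitions in Joint Activity Detection and Channel Estimation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Shi, Zhang and Letaief state that group sparse estimation at a base station with $M$ antennas has a phase transition at signature length $\delta/(2M)$, where $\delta$ is the statistical dimension of a descent cone. We show that this statement is false for every $M\ge2$, so it cannot be proved as printed. Their argument is valid for rotation-invariant measurements, which include the case $M=1$. For such measurements we prove both their noiseless and their noisy theorem, with better constants. The proof consists of one symmetry of least squares and one application of Prékopa's theorem. We then give two corrected theorems for the original multi-antenna model. For arbitrary channels, the sharp guarantee is the single-antenna threshold. For isotropic channels, including Rayleigh fading, the location $\delta/(2M)$ is asymptotically correct.

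**Index Terms**—Massive connectivity, group sparsity, phase transitions, statistical dimension, constrained least squares.

## I. Introduction

A base station in an Internet of Things (IoT) network serves many devices, few of which transmit at once. It must find the active devices and their channels from short signature sequences. Convex group sparse estimation does both, and its success probability rises abruptly as the signatures get longer. The position of this jump determines the training overhead.

Jiang, Shi, Zhang and Letaief [1, Theorems 2 and 3] locate the jump with the approximate kinematic formula of [2]. That formula requires a uniformly random subspace. All antennas observe the same signatures, so the null space in [1] is uniform only for one antenna. This paper gives a short proof of what is true for uniform null spaces and then treats shared signatures separately.

### A. Related Work

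There are two established proofs of the transition for a uniform null space.

- The proof in [2] combines the conic kinematic formula, the Gauss–Bonnet relation and concentration of intrinsic volumes. McCoy and Tropp [3] shortened the last step using a Steiner formula and the logarithmic Sobolev inequality. Amelunxen and Lotz [4] gave elementary proofs of the geometric steps for polyhedral cones.
- The other proof combines Gordon's min–max comparison [5], Gaussian concentration, a comparison of Gaussian width with statistical dimension, and polarity. See [6], [7].

The noisy theorem of [1] also uses results of Oymak and Hassibi [8] on random sections of cones.

Our proof assumes none of these results, but both of its lemmas have precedents. The distributional identity in Lemma 1 is a form of the known formula for random linear images of cones [9], [10]. Rotating a face and its normal space independently is an idea used in [4]. We apply it directly to least squares, whose residual gives both a uniqueness certificate and the estimation error. The generating function in Lemma 2 comes from [3], and related convexity arguments appear in [11]–[13]. Kabluchko [14] obtains optimal moment bounds from the much deeper spherical Alexandrov–Fenchel inequalities.

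For shared signatures, a statement of the same form as [1, Theorem 2] appears in [15]. It is well known that proportional signal columns give no gain in joint sparse recovery [16], [17], and our counterexample uses this observation. Ghane, Malik and Hassibi [18] recently proved an asymptotic min–max theorem for matrix variables and applied it to the multivariate group LASSO. Our isotropic result instead uses standard Gaussian interpolation between two measurement models.

### B. Contributions

- We prove both transition theorems of [1] for rotation-invariant measurements (Theorems 1–3). The complete argument is in Appendices A and B.
- We show that both implications of [1, Theorem 2] fail for shared signatures, and that [1, Theorem 3] fails too (Section IV-B).
- For shared signatures, we find the sharp threshold for worst-case channels (Theorem 4) and for isotropic channels (Theorem 5).

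*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm and $\|\cdot\|_*$ the nuclear norm. Convex cones contain $0$ and need not be closed. We write $C^\circ$ for the polar cone and $\Pi_C$ for the projection onto the closure of $C$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries unless stated otherwise.

## II. System Model and Problem Formulation

### A. System Model

We use the real model analyzed in [1]. There are $N$ devices, $M$ antennas and signatures of length $L$. A matrix $\Theta\in\mathbb R^{2N\times M}$ consists of $N$ blocks $\Theta_i\in\mathbb R^{2\times M}$, one per device, and $\mathcal R(\Theta)=\sum_i\|\Theta_i\|$. The ground truth $\Theta_0$ is fixed. Its nonzero blocks form the active set $\mathcal S$, of size $S$.

Given a linear map $A:\mathbb R^{2N\times M}\to\mathbb R^{2L\times M}$, the noiseless and noisy estimators are

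$$\mathscr P_a:\quad\text{minimize }\mathcal R(\Theta)\quad\text{subject to }A\Theta=A\Theta_0,$$

$$\mathscr P_b:\quad\text{minimize }\|A\Theta-Y\|^2\quad\text{subject to }\mathcal R(\Theta)\le\mathcal R(\Theta_0).$$

Here $Y=A\Theta_0+\sigma\xi$, with $\xi$ Gaussian and independent of $A$. Problem $\mathscr P_a$ *succeeds* if $\Theta_0$ is its only solution. Equivalently, $\mathcal D\cap\ker A=\{0\}$, where

$$\mathcal D=\{H:\mathcal R(\Theta_0+\tau H)\le\mathcal R(\Theta_0)\text{ for some }\tau>0\}$$

is the descent cone. The statistical dimension of a convex cone $C\subset\mathbb R^d$ is

$$\delta(C)=\mathbb E\|\Pi_Cg\|^2=\mathbb E\operatorname{dist}^2(g,C^\circ)=d-\delta(C^\circ),$$

where $g$ is Gaussian. Put $L_*=\delta(\mathcal D)/(2M)$.

### B. Problem Analysis

In the *shared model*, $A\Theta=Q\Theta$ for one $2L\times2N$ matrix $Q$. For Gaussian $Q$, every fixed $\Theta_0$ and every $\eta\in(0,1)$, Theorem 2 of [1] asserts that

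$$
\begin{aligned}
2L\ge2L_*+a_\eta\sqrt{2N/M}&\ \Longrightarrow\ \mathbb P\{\mathscr P_a\text{ succeeds}\}\ge1-\eta,\\
2L\le2L_*-a_\eta\sqrt{2N/M}&\ \Longrightarrow\ \mathbb P\{\mathscr P_a\text{ succeeds}\}\le\eta,
\end{aligned}\tag{1}
$$

with $a_\eta=\sqrt{8\log(4/\eta)}$. For $L>N$ this is trivial, because $Q$ is injective and $L_*\le N$. We assume $L\le N$.

**Definition 1** (Invariant Operator): A random linear map $A:\mathbb R^d\to\mathbb R^m$ is *invariant* if it has rank $m$ almost surely and $AO$ has the law of $A$ for every $O\in O(d)$.

Gaussian matrices and uniformly random matrices with orthonormal rows are invariant. With either choice of $Q$, the shared model is invariant when $M=1$. It is not invariant when $M\ge2$ and $L<N$, since its null space always has the form $(\ker Q)^M$.

## III. Precise Phase Transition Analysis

### A. Least Squares and Convex Geometry

Let $C\subset\mathbb R^d$ be a polyhedral cone and $g$ a Gaussian vector. Let $V$ be the dimension of the face of $C$ whose relative interior contains $\Pi_Cg$. The first lemma says that least squares over $C$, with $m$ random equations, selects a face in the same way until the dimension reaches $m$.

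**Lemma 1** (The Face Selected by Least Squares): Let $A:\mathbb R^d\to\mathbb R^m$ be invariant and let $\xi\in\mathbb R^m$ be an independent Gaussian vector. There is a random variable $J=J(A,\xi)$ with the law of $\min(V,m)$ such that, almost surely:

1. $J<m$ if and only if $\xi\notin AC$;
2. $J<m$ implies $C\cap\ker A=\{0\}$;
3. $\mathbb E[J\mid A]=\delta(AC)$.

**Lemma 2** (Concentration of the Face Dimension): For all real $\lambda$,
$$\mathbb Ee^{\lambda(V-\delta(C))}\le e^{d\lambda^2/4}.$$

These lemmas give the transition for all convex cones.

**Theorem 1** (Phase Transition for a Cone): Let $C\subset\mathbb R^d$ be any convex cone, let $\delta=\delta(C)$, and let $A:\mathbb R^d\to\mathbb R^m$ be invariant.

(a) If $m>\delta$, then $\mathbb P\{C\cap\ker A\ne\{0\}\}\le e^{-(m-\delta)^2/d}$.

(b) If $m<\delta$, then with probability at least $1-2e^{-(m-\delta)^2/d}$, both $AC=\mathbb R^m$ and $C\cap\ker A\ne\{0\}$.

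(c) If $m\ge\delta$, then $\mathbb P\{|\delta(AC)-\delta|\ge t\sqrt d\}\le3e^{-t^2}$ for all $t>0$.

*Proof:* The two lemmas and the theorem are proved in Appendix A.

### B. Phase Transition for Invariant Measurements

#### 1) The Noiseless Case

**Theorem 2** (Phase Transition of $\mathscr P_a$): If $A$ is invariant, then (1) holds for every $\Theta_0$, even with $a_\eta$ replaced by the smaller number $\sqrt{\log(2/\eta)}$.

*Proof:* Apply Theorem 1(a) and (b) with $C=\mathcal D$, $d=2NM$ and $m=2LM$. ∎

#### 2) The Noisy Case

For a solution $\Theta^*$ of $\mathscr P_b$, define the worst-case prediction error and the limiting empirical error by

$$\mathcal E=\sup_{\sigma>0}\frac{\mathbb E_\xi\|A\Theta^*-A\Theta_0\|^2}{2LM\sigma^2},\qquad
\widehat{\mathcal E}=\lim_{\sigma\to0}\frac{\mathbb E_\xi\|A\Theta^*-Y\|^2}{2LM\sigma^2}.$$

**Theorem 3** (Phase Transition of $\mathscr P_b$): Let $A$ be invariant.

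- If $L<L_*$, then $\mathcal E=1$ and $\widehat{\mathcal E}=0$ with probability at least $1-2e^{-2M(L-L_*)^2/N}$.
- If $L>L_*$ and $t>0$, then with probability at least $1-3e^{-t^2}$,
$$\Big|\mathcal E-\frac{L_*}L\Big|=\Big|\widehat{\mathcal E}-\Big(1-\frac{L_*}L\Big)\Big|\le\frac{t\sqrt{2NM}}{2LM}.$$

*Proof:* See Appendix B.

These are the conclusions of [1, Theorem 3], with explicit constants.

### C. Computing the Statistical Dimension

The remaining results concern the shared model and are not needed for Theorems 1–3. From now on, $1\le S<N$. Let $U$ have blocks $U_i=(\Theta_0)_i/\|(\Theta_0)_i\|$ for $i\in\mathcal S$ and zero blocks elsewhere. For $\theta>0$, put

$$f_\theta(H)=\langle U,H\rangle+\theta\sum_{i\notin\mathcal S}\|H_i\|,\qquad C_\theta=\{f_\theta\le0\}.$$

The directional derivative of $\mathcal R$ at $\Theta_0$ is $f_1$. Hence $\{f_1<0\}\subset\mathcal D\subset C_1$. Since $f_1(-U)<0$, the closure of $\mathcal D$ is $C_1$.

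For $\rho\in(0,1)$, define

$$\alpha_M(\theta)=\frac1{2M}\min_{\tau\ge0}\Big\{\rho(2M+\tau^2)+(1-\rho)\,\mathbb E(\chi_{2M}-\theta\tau)_+^2\Big\},$$

where $\chi_k$ is the length of a Gaussian vector in $\mathbb R^k$. Write $\alpha_M=\alpha_M(1)$. Up to normalization, this is the upper bound in [1, Proposition 1].

**Proposition 1** (Statistical Dimension for $\mathcal R$): The number $\delta_M:=\delta(\mathcal D)$ depends only on $N$, $S$ and $M$.

(a) If $M$ is fixed, $N\to\infty$ and $S/N\to\rho$, then $\delta(C_\theta)/(2MN)\to\alpha_M(\theta)$. The limit is continuous in $\theta$ and lies in $(\rho,1)$.

(b) $\alpha_M<\alpha_1$ for every $M\ge2$.

(c) If $N$ and $S$ are fixed and $M\to\infty$, then $L_*\to2S-S^2/N$.

*Proof:* See Appendix C.

## IV. Sharp Thresholds for Shared Signatures

### A. Arbitrary Channels

**Theorem 4** (Worst-Case Threshold): Consider the shared model with Gaussian $Q$.

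(a) For every $\Theta_0$, problem $\mathscr P_a$ succeeds with probability at least $1-\eta$ if
$$2L\ge\delta_1+\sqrt{2N\log(M/\eta)}.$$

(b) If $\Theta_0=xv^T$ has rank one, the success probability equals that of the single-antenna problem with signal $x$. It is at most $\eta$ if
$$2L\le\delta_1-\sqrt{2N\log(2/\eta)},$$
and it lies strictly between $0$ and $1$ if $S\le L<N$.

*Proof:* See Appendix D.

### B. Counterexamples to the Original Statements

Take $\Theta_0$ of rank one. For example, let each device have the same channel coefficient at all antennas.

*The success implication fails for every $M\ge2$.* Let $S/N\to\rho$ and $L/N\to\alpha$ with $\alpha_M<\alpha<\alpha_1$, as Proposition 1(b) permits. According to (1), the success probability tends to $1$. By Theorem 4(b), it tends to $0$.

*The failure implication is also false.* Take $N=100$, $S=10$ and $L=18$. By Theorem 4(b), the success probability is a number $p>0$ independent of $M$. As $M\to\infty$, we have $L_*\to19$ and $a_\eta\sqrt{2N/M}\to0$. With $\eta=p/2$ and $M$ large, (1) would give $p\le p/2$. Theorem 4(b) also shows that, for these channels, adding antennas does not narrow the transition.

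*The noisy statement fails for every $M\ge2$.* In the first example, let $Q$ be uniformly random with orthonormal rows. Appendix D shows that $\mathcal E=1$ with probability tending to one. Theorem 3 of [1] would give $\mathcal E\to\alpha_M/\alpha<1$ in probability.

### C. Isotropic Channels

The predicted location is recovered when the channel directions are spread evenly over the antennas.

**Theorem 5** (Isotropic Threshold): Consider the shared model with Gaussian $Q$. Fix $M$ and let $N\to\infty$ with

$$S/N\to\rho\in(0,1),\qquad L/N\to\alpha\in(0,1),\qquad U^TU/S\to I_M/M.$$

The success probability of $\mathscr P_a$ tends to $1$ if $\alpha>\alpha_M$ and to $0$ if $\alpha<\alpha_M$.

*Proof:* See Appendix E.

For independent Rayleigh channels, $\mathbb E\,U_i^TU_i=I_M/M$ for $i\in\mathcal S$, so the last hypothesis holds almost surely by the law of large numbers. This is the channel law used in the simulations of [1].

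## V. Conclusions

For invariant measurements, the noiseless and noisy transitions both follow from the law of the face selected by least squares. For shared signatures, the theorems of [1] hold at full strength when $M=1$ and are false when $M\ge2$. Theorems 4 and 5 replace the noiseless statement. Theorem 5 is asymptotic: we have not proved a finite-size width or a noisy counterpart for it.

## Appendix A: Proof of Theorem 1

For a face $F$ of a polyhedral cone $C$, write $E=\operatorname{span}F$ and $F^\diamond=C^\circ\cap E^\perp$. We use three elementary facts about polyhedral cones [4, Section 2].

- The cone $F^\diamond$ spans $E^\perp$.
- If $z\in\operatorname{relint}F^\diamond$, then $C\cap z^\perp=F$.
- $\Pi_Cg\in\operatorname{relint}F$ exactly when the components of $g$ satisfy $g_E\in\operatorname{relint}F$ and $g_{E^\perp}\in F^\diamond$. In that case $\Pi_Cg=g_E$.

**Proof of Lemma 1.** The null space of $A$ is uniformly distributed. So, almost surely, $A$ has rank $\min(\dim F,m)$ on the span of every face $F$.

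For a face with $\dim F<m$, let $x_F$ minimize $\|\xi-Ax\|$ over the *subspace* $E$. Put

$$r_F=\xi-Ax_F,\qquad z_F=A^Tr_F\in E^\perp,\qquad
\Omega_F=\{x_F\in\operatorname{relint}F,\ z_F\in\operatorname{relint}F^\diamond\}.$$

Almost surely $z_F\ne0$, and $x_F\ne0$ unless $E=\{0\}$. Replacing $A$ by $AO$ with $O\in O(E)\times O(E^\perp)$ replaces $(x_F,z_F)$ by $(O^Tx_F,O^Tz_F)$. The directions of $x_F$ and $z_F$ are therefore independent and uniform, as are those of $g_E$ and $g_{E^\perp}$. Hence

$$\mathbb P(\Omega_F)=\mathbb P\{\Pi_Cg\in\operatorname{relint}F\}.\tag{2}$$

On $\Omega_F$, the point $x_F$ satisfies the optimality conditions for least squares over the *cone* $C$. Thus $r_F$ equals $r:=\xi-\Pi_{AC}\xi$, and $F=C\cap(A^Tr)^\perp$. In particular the events $\Omega_F$ are disjoint. Set $J=\dim F$ on $\Omega_F$, and $J=m$ outside their union. By (2), $J$ has the law of $\min(V,m)$.

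1. On $\Omega_F$ we have $r=r_F\neq0$, so $\xi\notin AC$. Conversely, suppose $\xi\notin AC$. The cone $AC$ is closed, so $r\ne0$ and a minimizer over $C$ exists. It lies in the relative interior of some face $F$. Since $r\perp AE$, we get $\dim F<m$. The minimizer is then $x_F$, and $z_F\in F^\diamond$. The direction of $z_F$ is uniform, so it almost surely avoids the relative boundary of $F^\diamond$. Thus $\Omega_F$ occurs.

2. On $\Omega_F$, any $h\in C\cap\ker A$ satisfies $\langle z_F,h\rangle=\langle r_F,Ah\rangle=0$. So $h\in F$. Since $A$ is injective on $E$, we get $h=0$.

3. Given $A$, the vector $r_F$ is Gaussian in $(AE)^\perp$ and independent of $x_F$. The event $\Omega_F$ involves only its direction, so it is independent of $\|r_F\|$. Therefore
$$m-\delta(AC)=\mathbb E[\|r\|^2\mid A]=\sum_F(m-\dim F)\,\mathbb P(\Omega_F\mid A)=m-\mathbb E[J\mid A].\qquad∎$$

**Proof of Lemma 2.** Prékopa's theorem [19] says that if $\varphi(x,y)$ is jointly convex, then $y\mapsto\log\int e^{-\varphi(x,y)}dx$ is concave. For $u,w>0$, let

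$$\Psi(u,w)=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(-\frac{\operatorname{dist}^2(x,C^\circ)}{2u}-\frac{\operatorname{dist}^2(x,C)}{2w}\Big)dx.$$

On the piece $F+F^\diamond$, the two distances are $\|x_E\|$ and $\|x_{E^\perp}\|$. Rescaling these components by $\sqrt u$ and $\sqrt w$ and summing over faces gives

$$\Psi(u,w)=\mathbb E\,u^{V/2}w^{(d-V)/2}.$$

Distance to a convex set is convex, and $s^2/u$ is jointly convex and increasing in $s\ge0$. So $\log\Psi$ is concave by Prékopa's theorem. Put $p=\delta(C)/d$. Differentiating the integral shows that at $(1,1)$ the function $\log\Psi$ has value $0$ and gradient $\frac d2(p,1-p)$. Hence $\Psi\le1$ on the line $pu+(1-p)w=1$. The point of this line with $u/w=e^{2\lambda}$ gives

$$\mathbb Ee^{\lambda V}\le(1-p+pe^{2\lambda})^{d/2}\le e^{\lambda\delta(C)+d\lambda^2/4}.$$

The last step is Hoeffding's bound $1-p+pe^s\le e^{ps+s^2/8}$. ∎

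**Proof of Theorem 1.** First let $C$ be polyhedral. By Lemma 2 and Markov's inequality with $\lambda=\pm2t/\sqrt d$, each of the events $V\ge\delta+t\sqrt d$ and $V\le\delta-t\sqrt d$ has probability at most $e^{-t^2}$.

(a) By Lemma 1, $\mathbb P\{C\cap\ker A\ne\{0\}\}\le\mathbb P\{J=m\}=\mathbb P\{V\ge m\}$.

(b) If $AC\ne\mathbb R^m$, then $AC$ lies in a half-space, and $\xi$ misses it with conditional probability at least $1/2$. Hence $\mathbb P\{AC\ne\mathbb R^m\}\le2\,\mathbb P\{V<m\}$.

(c) Jensen's inequality and the two lemmas give, for $\lambda>0$,
$$\mathbb Ee^{\lambda\delta(AC)}\le e^{\lambda\delta+d\lambda^2/4},\qquad
\mathbb Ee^{-\lambda\delta(AC)}\le e^{-\lambda m}+e^{-\lambda\delta+d\lambda^2/4}.\tag{3}$$
For $m\ge\delta$, Markov's inequality bounds the two tails by $e^{-t^2}$ and $2e^{-t^2}$.

Now let $C$ be any convex cone. The first $j$ points of a dense sequence in $C$ generate a polyhedral cone inside $C$. Its statistical dimension tends to $\delta$ by dominated convergence. Doing the same for $C^\circ$ and taking polars gives polyhedral cones containing $C$, again with statistical dimension tending to $\delta$. By monotonicity, the outer cones give (a) and the first bound in (3). The inner cones give the bound on $\mathbb P\{AC\ne\mathbb R^m\}$ and the second bound in (3).

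To finish (b), suppose $AC=\mathbb R^m$ and $C\cap\ker A=\{0\}$. For $x\in C$, choose $x'\in C$ with $Ax'=-Ax$. Then $x+x'\in C\cap\ker A$, so $-x\in C$. Thus $C$ is a subspace of dimension $m$, which contradicts $\delta>m$. ∎

## Appendix B: Proof of Theorem 3

By Theorem 1(b) and (c), it suffices to show that for every linear map $A$,

$$\mathcal E=1-\widehat{\mathcal E}=\frac{\delta(A\mathcal D)}{2LM}.\tag{4}$$

This identity is due to [8]. We include a proof.

The set $K=\{A(\Theta-\Theta_0):\mathcal R(\Theta)\le\mathcal R(\Theta_0)\}$ is compact and convex and contains $0$. As $\sigma\downarrow0$, the sets $K/\sigma$ increase to $A\mathcal D$. Put

$$p_\sigma=A(\Theta^*-\Theta_0)/\sigma=\Pi_{K/\sigma}\xi,\qquad p=\Pi_{A\mathcal D}\xi.$$

The variational inequality for projections gives

$$\|p_\sigma\|^2\le\|\xi\|^2-\|\xi-p_\sigma\|^2\le\|\xi\|^2-\|\xi-p\|^2=\|p\|^2,$$

$$\|p_\sigma-p\|^2\le\|\xi-p_\sigma\|^2-\|\xi-p\|^2\longrightarrow0.$$

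By dominated convergence, $\sup_\sigma\mathbb E\|p_\sigma\|^2=\delta(A\mathcal D)$ and $\mathbb E\|\xi-p_\sigma\|^2\to2LM-\delta(A\mathcal D)$. This is (4). ∎

## Appendix C: Proof of Proposition 1

The function $f_\theta$ is the support function of a compact convex set not containing $0$, and that set generates $C_\theta^\circ$. Explicitly,

$$C_\theta^\circ=\bigcup_{\tau\ge0}\{W:\ W_i=\tau U_i\text{ for }i\in\mathcal S,\ \ \|W_i\|\le\theta\tau\text{ for }i\notin\mathcal S\}.\tag{5}$$

For a Gaussian matrix $G$, it follows that

$$\delta(C_\theta)=\mathbb E\min_{\tau\ge0}\Big\{\sum_{i\in\mathcal S}\|G_i-\tau U_i\|^2+\sum_{i\notin\mathcal S}(\|G_i\|-\theta\tau)_+^2\Big\}.\tag{6}$$

By rotation invariance of each $G_i$, this does not depend on the unit blocks $U_i$.

(a) Divide the expression in braces by $N$. It is convex in $\tau$. By the law of large numbers, it converges pointwise in probability to the strictly convex, coercive function in the definition of $\alpha_M(\theta)$. Pointwise convergence of convex functions on $\mathbb R$ is locally uniform, so the minima converge in probability. They are bounded by $\|G\|^2/N$, which is uniformly integrable, so their means converge too.

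The limiting minimizer satisfies $\rho\tau^2\le2M$ for all $\theta$, which gives continuity in $\theta$. The limiting function exceeds $2M\rho$ everywhere. At $\tau=0$ it equals $2M$ and has negative derivative. Hence the minimizer is positive and $\rho<\alpha_M(\theta)<1$.

(b) Let $\tau>0$ be the minimizer for $M=1$. The variable $\chi_{2M}^2/M$ is an average of $M$ independent copies of $\chi_2^2$. The function $s\mapsto(\sqrt s-\tau)_+^2$ is convex, and strictly convex for $s>\tau^2$. Jensen's inequality gives
$$\tfrac1M\,\mathbb E(\chi_{2M}-\tau\sqrt M)_+^2<\mathbb E(\chi_2-\tau)_+^2.$$
Using $\tau\sqrt M$ in the definition of $\alpha_M$ proves the claim.

(c) In (6), replace $\tau$ by $\tau\sqrt{2M}$ and divide by $2M$. The expression in braces converges to $S(1+\tau^2)+(N-S)(1-\tau)_+^2$, whose minimum is $2S-S^2/N$. Conclude as in (a). ∎

## Appendix D: Proof of Theorem 4

Right multiplication by an orthogonal matrix preserves $\mathcal R$ and commutes with $\Theta\mapsto Q\Theta$. We may therefore rotate $\Theta_0$ on the right.

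(a) After a generic rotation, no column of $U$ is zero. Write its columns as $c_kw^k$, where $\|w^k\|^2=S$, $c_k>0$ and $\sum_kc_k^2=1$. For $h\in\mathbb R^{2N}$, put

$$\phi_k(h)=\langle w^k,h\rangle+\sum_{i\notin\mathcal S}\|h_i\|.$$

A rotation of the active coordinates carries $\{\phi_k\le0\}$ to the closure of a single-antenna descent cone, so its statistical dimension is $\delta_1$. By Theorem 1(a) and a union bound, with probability at least $1-\eta$, every $\phi_k$ is positive on $\ker Q\setminus\{0\}$.

On this event, let $H\ne0$ have columns $h^k\in\ker Q$. Cauchy–Schwarz gives $\|H_i\|\ge\sum_kc_k\|h^k_i\|$. Hence $f_1(H)\ge\sum_kc_k\phi_k(h^k)>0$, and $\mathscr P_a$ succeeds.

(b) We may assume $\Theta_0=[x,0,\dots,0]$. Setting the last $M-1$ columns of a feasible matrix to zero keeps it feasible. It also strictly decreases $\mathcal R$, unless those columns were already zero. So the problem is equivalent to the single-antenna problem, and the bound follows from Theorem 2.

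It remains to treat $M=1$ and $S\le L<N$. Failure has positive probability, because $\ker Q$ is a uniform nonzero subspace and $\{f_1<0\}$ is a nonempty open cone. Next, consider matrices $Q$ whose active columns have smallest singular value greater than $\sqrt S$ times the operator norm of the inactive columns. They form a nonempty open set. For such $Q$, every nonzero $h\in\ker Q$ satisfies $\sqrt S\|h_{\mathcal S}\|<\|h_{\mathcal S^c}\|$, and so $f_1(h)>0$. Thus success also has positive probability. ∎

**The noisy counterexample.** Let $\Theta_0=[x,0,\dots,0]$ and let $\mathcal D_1$ be the single-antenna descent cone at $x$. Since $\alpha<\alpha_1$, Theorem 1(b) gives $Q\mathcal D_1=\mathbb R^{2L}$ with probability tending to one.

On this event, take $Z\in(Q\mathcal D)^\circ$. Then $Q^TZ$ has the form (5), with $\theta=1$ and some $\tau\ge0$. Its first column lies in $\mathcal D_1^\circ$, so the first column of $Z$ lies in $(Q\mathcal D_1)^\circ=\{0\}$. This forces $\tau=0$, hence $Q^TZ=0$ and $Z=0$. Therefore $\delta(Q\mathcal D)=2LM$, and (4) gives $\mathcal E=1$.

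## Appendix E: Proof of Theorem 5

We compare the shared model with an invariant one, using three classical facts.

- *Gaussian Poincaré inequality.* A $K$-Lipschitz function of a Gaussian vector has variance at most $K^2$.
- *Extreme singular values* [20]. For $p\le q$, the $p$ singular values of a $p\times q$ Gaussian matrix lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.
- *Kashin's theorem* [21]. For each $\gamma\in(0,1)$ there is $c>0$ with the following property. With probability tending to one as $q\to\infty$, all vectors $h$ in a uniform subspace of $\mathbb R^q$ of codimension at least $\gamma q$ satisfy $\|h\|_1\ge c\sqrt q\,\|h\|$.

Let $B_1H=QH/\sqrt N$. Let $B_0$ be an independent map between the same spaces, whose $2LM\times2NM$ matrix has independent $\mathcal N(0,1/(MN))$ entries. Then $B_0$ is invariant. For $0<\theta\le2$, define the steepest rate of descent along the null space by

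$$s_\theta(B)=-\min\{f_\theta(H)/\sqrt N:\ BH=0,\ \|H\|\le1\}\ \ge0.$$

**Lemma 3** (Comparison of the Two Models): $s_\theta(B_1)-s_\theta(B_0)\to0$ in probability.

*Proof.* **Step 1: Symmetry.** Replace $U$ by $\sqrt{S/M}\,U(U^TU)^{-1/2}$. This changes $U$ by $o(\sqrt N)$ in norm, and so changes $s_\theta$ by $o(1)$. We may thus assume $U^TU=(S/M)I$. The function $f=f_\theta/\sqrt N$ is convex and $2$-Lipschitz.

For each $O\in O(M)$, the matrices $U$ and $UO^T$ have the same Gram matrix. Hence $RU=UO^T$ for some orthogonal $R$ acting only on the active rows, and

$$f(RHO)=f(H)\quad\text{for all }H.\tag{7}$$

**Step 2: Regularization.** For $\varepsilon>0$, put

$$\Phi(B)=\min_H\Big\{f(H)+\frac\varepsilon2\|H\|^2+\frac1{2\varepsilon}\|BH\|^2\Big\}.$$

Let $s=s_\theta(B)$ and let $\kappa$ be the least nonzero singular value of $B$. Then

$$s^2\le-2\varepsilon\Phi(B)\le s^2+4\varepsilon^2/\kappa^2.$$

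The first inequality follows by restricting to $\ker B$. For the second, write $H=H'+H''$ with $H'\in\ker B$ and $H''\perp\ker B$. Use $f(H)\ge-s\|H'\|-2\|H''\|$ and $\|BH\|\ge\kappa\|H''\|$, and minimize over the two norms.

Since $\alpha<1$, for both maps $\kappa$ exceeds a positive constant with probability tending to one. So it suffices to prove $\Phi(B_1)-\Phi(B_0)\to0$ in probability for each fixed $\varepsilon$. Constants below depend only on $\varepsilon$ and $M$.

Convolving $f$ with a narrow isotropic Gaussian changes $\Phi$ uniformly by as little as we wish. It preserves convexity, the Lipschitz bound and (7). We may therefore assume that $f$ is smooth.

**Step 3: Derivatives.** The minimizer $X$ and the matrix $Z=BX/\varepsilon$ satisfy

$$\nabla f(X)+\varepsilon X+B^TZ=0,\qquad\varepsilon Z-BX=0.$$

Pairing these equations with $\omega=(X,Z)$ gives $\|\omega\|\le2/\varepsilon$. Their Jacobian $\mathcal J$ with respect to $\omega$ satisfies $\langle v,\mathcal Jv\rangle\ge\varepsilon\|v\|^2$, because the terms containing $B$ cancel. Thus $\|\mathcal J^{-1}\|_{\rm op}\le1/\varepsilon$, and $\omega$ is a smooth function of $B$.

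Perturb $B$ in a direction $\Delta$. With $v=(\Delta^TZ,\Delta X)$ and $\Sigma=\operatorname{diag}(I,-I)$, differentiation gives

$$\dot\omega=-\mathcal J^{-1}\Sigma v,\qquad\Phi'[\Delta]=\langle Z,\Delta X\rangle,\qquad\Phi''[\Delta,\Delta]=-\langle v,\mathcal J^{-1}\Sigma v\rangle.\tag{8}$$

**Step 4: The Gram matrices are nearly scalar.** Let $B_t=\sqrt t\,B_1+\sqrt{1-t}\,B_0$. In operator norm, $B_t$ is an $N^{-1/2}$-Lipschitz function of the underlying standard Gaussian entries. By (8) and the Poincaré inequality, $\Phi(B_t)$ and all entries of $X^TX$ and $Z^TZ$ have variance $O(1/N)$, uniformly in $t$.

For $R$ and $O$ as in (7), the map $H\mapsto B_t(RHO)O^T$ has the law of $B_t$. Its solution pair is $(R^TXO^T,ZO^T)$. Hence $\mathbb EX^TX$ and $\mathbb EZ^TZ$ commute with every $O\in O(M)$, so they are multiples of the identity. Writing $[P]_0=P-(\operatorname{tr}P/M)I$, we obtain

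$$\mathbb E\|[X^TX]_0\|_*+\mathbb E\|[Z^TZ]_0\|_*=O(N^{-1/2}).\tag{9}$$

**Step 5: Interpolation.** Let $\Gamma_j$ be the covariance of $v$ when $(X,Z)$ is held fixed and $\Delta$ is an independent copy of $B_j$. The derivatives in (8) are bounded, so Gaussian integration by parts gives

$$\Big|\frac d{dt}\mathbb E\Phi(B_t)\Big|=\frac12\Big|\mathbb E\operatorname{tr}\big(\mathcal J^{-1}\Sigma(\Gamma_1-\Gamma_0)\big)\Big|\le\frac1{2\varepsilon}\mathbb E\|\Gamma_1-\Gamma_0\|_*.$$

The diagonal blocks of $\Gamma_1-\Gamma_0$ are

$$N^{-1}I_{2N}\otimes[Z^TZ]_0\qquad\text{and}\qquad N^{-1}I_{2L}\otimes[X^TX]_0.$$

The off-diagonal block has entry $N^{-1}(X_{jl}Z_{ik}-X_{jk}Z_{il}/M)$ in row $(j,k)$ and column $(i,l)$. Its rank is at most $M^2+1$ and its Frobenius norm is $O(1/N)$, so its nuclear norm is $O(1/N)$.

By (9), the derivative is $O(N^{-1/2})$. Integrating over $t$ and using the variance bound for $\Phi$ proves the lemma. ∎

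**Lemma 4** (Null Vectors Are Spread Out): If $\alpha>\rho$, there is $c>0$ such that, with probability tending to one,

$$\sum_{i\notin\mathcal S}\|H_i\|\ge c\sqrt N\,\|H\|\qquad\text{for all }H\in\ker B_0\cup\ker B_1.$$

*Proof.* Let $G$ be a $p\times q$ Gaussian matrix and $T$ a set of its columns, with $p/q\to\alpha$ and $|T|/q\to\rho$. Suppose $Gh=0$. The singular value bounds give $\|h_T\|=O(\|h_{T^c}\|)$.

Let $P$ project onto the orthogonal complement of the range of $G_T$. Then $h_{T^c}\in\ker(PG_{T^c})$, which is a uniform subspace of codimension $p-|T|$. Kashin's theorem now gives $\|h_{T^c}\|_1\ge c'\sqrt q\,\|h\|$, simultaneously for all $h\in\ker G$.

Take $T$ to be the active coordinates. Apply this bound to the vectorized $H$ in the case of $B_0$, and to each column of $H$ in the case of $B_1$. Finish with $\|H_i\|\ge\|H_i\|_1/\sqrt{2M}$, where $\|\cdot\|_1$ is the entrywise norm. ∎

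**Completion of the proof.** On the event of Lemma 4, for $j=0,1$ and $\theta'<\theta$,

$$C_\theta\cap\ker B_j\ne\{0\}\quad\Longrightarrow\quad s_{\theta'}(B_j)\ge c(\theta-\theta').\tag{10}$$

Suppose $\alpha>\alpha_M$, so that also $\alpha>\rho$. Choose $\theta<1$ with $\alpha>\alpha_M(\theta)$. By Proposition 1(a) and Theorem 1(a), $s_\theta(B_0)=0$ with probability tending to one. Lemma 3 gives $s_\theta(B_1)\to0$ in probability. By (10), failure of $\mathscr P_a$ would force $s_\theta(B_1)\ge c(1-\theta)$. Hence the failure probability tends to zero.

Suppose $\alpha<\alpha_M$. Adding rows to $Q$ can only help recovery, and $\alpha_M>\rho$, so we may assume $\alpha>\rho$. Choose $\theta\in(1,2]$ with $\alpha<\alpha_M(\theta)$. By Theorem 1(b) and (10), $s_1(B_0)\ge c(\theta-1)$ with probability tending to one. By Lemma 3, $s_1(B_1)>0$ with probability tending to one. Then $\ker B_1$ contains a direction with $f_1<0$, and $\mathscr P_a$ fails. ∎
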